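# A Square-Root Law for Containing Cascading Failure in DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much link capacity a DC network needs for multistage load shedding to confine the effect of every initial outage. Let a link have weight $w$ and pre-outage flow $g$, and let $\delta$ be the largest phase angle drop along a route of the pre-outage flow. The *margin* $\mu$ is the smallest ratio of a link's capacity to $\sqrt{wg\delta}$. Cascades are *contained* if the load lost is always at most a constant times the flow on the initially removed links. For $\mu<1$, there are planar networks in which an outage of bounded size costs every control a fixed fraction of an arbitrarily large load. For $\mu>1$, cascades are contained in all tree reducible networks, and in all networks if shed load may be restored. The threshold is therefore exactly one in these two settings. When shedding is irreversible, $\mu>\sqrt{24}$ suffices for networks with one supply node or one demand node, and a margin logarithmic in the number $\nu$ of independent cycles suffices for all networks. The positive results use a horizon of $\nu+1$ rounds. The method also gives a polynomial-time approximation algorithm for arbitrary initial states, with a ratio determined by phase angles and $\log\nu$.

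## I. Introduction

When links of a power network are lost, their flow moves to other links, which may overload and fail in turn. An operator can intervene by shedding supply and demand between successive rounds of failure. Bienstock [1] posed this as a multistage optimal control problem. Ba and Savla [2] showed how to solve it exactly, by a decomposition for tree reducible networks and by a finite search, exponential in the worst case, for general networks. Related policies are studied numerically in [3], [4].

These works compute controls for a given instance. They leave open when a good control exists. In particular, one would like a condition on the intact network which ensures that a small outage never forces a large loss of load. Checking outages one by one is not practical, and finding the most damaging one is a hard combinatorial problem [5], [6].

We show that a condition on individual links is enough. Let $g_e$ be the pre-outage flow on link $e$, $w_e$ its weight, and $c_e$ its capacity. Let $\delta$ be the largest angle drop along a route of the pre-outage flow. The condition is
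$$c_e\ \ge\ \mu\sqrt{w_eg_e\delta}\qquad\text{for every link }e.$$
If routes consist of $d$ links with equal angle drops, it asks for a capacity of $\mu\sqrt d$ times the flow. Table I lists what it guarantees for an arbitrary set $S$ of initially removed links, with total pre-outage flow $g(S)$. There $\nu$ is the number of independent cycles, and $\Lambda_\nu\le 1+(1+\ln\nu)/\pi$ for $\nu\ge1$.

**Table I.** Load lost under optimal control with horizon at least $\nu+1$.

| Networks | Shedding | Margin | Load lost |
|---|---|---|---|
| all (Theorem 1) | irreversible | $\mu\ge1+\sqrt2\Lambda_\nu$ and $\mu>1$ | at most $2g(S)$ |
| a planar two-terminal family (Theorem 2) | either kind | $\mu<1$ | a fixed fraction of the total, with $g(S)$ bounded |
| tree reducible (Theorem 3) | once, at $t=0$ | $\mu>1$ | at most $\frac{\mu^2}{\mu^2-1}g(S)$ |
| all (Theorem 4) | reversible | $\mu>1$ | at most $\frac{\mu^2}{\mu^2-1}g(S)$ |
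| one supply or one demand node (Theorem 5) | irreversible | $\mu>\sqrt{24}$ | at most $\frac{5\mu^2}{\mu^2-24}g(S)$ |

We do not know whether the logarithm in the first row is necessary.

Earlier guarantees are of a different kind. The controller of [7] combines a tree partition with fast frequency control to prevent further failures, and sheds load when this is needed for feasibility. In the present model, preventing all further failures can cost almost the entire load, however large the margin (Example 1). The resilience bounds of [8] concern networks whose flows are set by a routing policy. Capacities proportional to initial flows are a common modeling choice [9], [10], and equal spare capacities are optimal under equal load redistribution [11]. Theorem 2 shows that no fixed proportional factor contains cascades in all DC networks.

Our starting point is an energy argument of Christiano et al. [12], designed for maximum flow between one source and one sink. Deleting a heavily loaded link raises the effective resistance [12, Lemma 2.6], while a surviving flow bounds that resistance from above. The underlying balance goes back to Griffith's criterion for fracture [13]. Our lower bound is a discrete crack, in the spirit of [14], [15]. Attributing link flows to generators and loads is known as flow tracing [16].

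The paper adds three ingredients. First, energy is measured relative to the pre-outage flow. The energy available to the cascade is then proportional to the damage already done, rather than to the size of the network, and this yields the exact threshold. Second, with many supply and demand nodes, irreversible shedding itself creates loop flows that feed the cascade. We bound this feedback by an inequality of Rademacher–Menshov type, which also gives the approximation algorithm (Theorem 6). Third, for one supply or one demand node, we remove the resulting logarithm by tracking the running maximum of the phase angles.

Inequalities between vectors are componentwise. For a vector $y$ indexed by links, $y(D):=\sum_{e\in D}y_e$. The componentwise maximum and minimum are denoted by $\vee$ and $\wedge$. Three proofs are deferred to the Appendix.

## II. Problem Setup

### A. DC Power Flow Approximation

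The intact network is a multigraph $(V,\bar E)$ with arbitrarily directed links, incidence matrix $A$, weights $w_e>0$ and capacities $c_e>0$. For $\phi\in\mathbf R^V$, let $\nabla_e\phi$ be the value at the tail of $e$ minus the value at its head. For $E\subseteq\bar E$, let $\mathcal B_E$ be the set of vectors in $\mathbf R^V$ that sum to zero on each connected component of $(V,E)$.

For $u\in\mathcal B_E$, the DC flow $f(E,u)$ is the unique vector $f$ supported on $E$ such that $Af=u$ and $f_e=w_e\nabla_e\phi$ on $E$ for some phase angles $\phi$. The *load* of $u$ is $\ell(u):=\sum_v\max\{u_v,0\}$.

All norms and projections on $\mathbf R^{\bar E}$ refer to the inner product
$$\langle y,z\rangle:=\sum_e y_ez_e/w_e .$$
Let $\mathcal C(E)$ be the space of circulations supported on $E$, and $\Pi_E$ the orthogonal projection onto it. A vector supported on $E$ has the form $w_e\nabla_e\phi$ on $E$ exactly when it is orthogonal to $\mathcal C(E)$. Hence
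$$f(E,Ay)=y-\Pi_Ey\qquad\text{for every $y$ supported on $E$.}\tag{1}$$

### B. Cascading Failure Dynamics

We use the model of [2]. Let $p$ be the initial supply-demand vector, positive at supply nodes and negative at demand nodes. Let $\operatorname{cube}(p)$ be the set of $u$ such that each $u_v$ lies between $0$ and $p_v$. Starting from an active link set $E^0$, the controller picks $u^t\in\mathcal B_{E^t}$ in round $t$, and then
$$E^{t+1}=\{e\in E^t:\ |f_e(E^t,u^t)|\le c_e\}.$$
We write $F^t:=E^t\setminus E^{t+1}$. The state $(E^t,u^t)$ is *feasible* if $F^t=\emptyset$.

A control is *admissible* if $u^t\in\operatorname{cube}(u^{t-1})$ for all $t$, where $u^{-1}:=p$. This is the irreversible shedding of [2]. A control is *restorative* if it only satisfies $u^t\in\operatorname{cube}(p)$.

Let $J_N$ be the supremum of $\ell(u^{N-1})$ over admissible controls for which $(E^{N-1},u^{N-1})$ is feasible. This is half the optimal reward in [2]. Let $\tilde J_N\ge J_N$ be the corresponding value for restorative controls. Both are nondecreasing in $N$, because a feasible state can be held.

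Let $\nu:=\dim\mathcal C(E^0)$. The simulations in [2] show no gain from long horizons in a network with few cycles. The next lemma makes that observation precise.

**Lemma 1.** *For all $N\ge\nu+1$, $J_N=J_{\nu+1}$ and $\tilde J_N=\tilde J_{\nu+1}$.*

*Proof.* Take a control that ends in a feasible state. Keep its last round and the at most $\nu$ rounds $t$ with $\mathcal C(E^{t+1})\ne\mathcal C(E^t)$. Omit the other rounds.

We claim that, when the shortened control applies $u^t$, its active set $E'$ satisfies $E'\supseteq E^t$ and $\mathcal C(E')=\mathcal C(E^t)$. These two relations hold initially, and they are preserved across an omitted round. In a kept round they give $f(E',u^t)=f(E^t,u^t)$ by (1). Thus exactly $F^t$ fails, and the relations are again preserved. In particular, the last state is feasible. Passing to a subsequence preserves the cube constraints. ∎

We write $J:=J_{\nu+1}$ and $\tilde J:=\tilde J_{\nu+1}$. By Lemma 1, any control that eventually reaches a feasible state gives a lower bound on the corresponding value.

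### C. Problem Formulation

Except in Section VI, we assume $0\ne p\in\mathcal B_{\bar E}$. The *base flow* is $g:=f(\bar E,p)$, and links are directed so that $g\ge0$. Let $\theta_e:=g_e/w_e$. A *route* is a directed path of links with $g_e>0$. Its angle drop is $\delta_P:=\sum_{e\in P}\theta_e$, and $\delta$ is the largest angle drop of a route.

**Definition 1.** The *square-root rating* of a link and the *margin* of the network are
$$\sigma_e:=\sqrt{w_eg_e\delta},\qquad \mu:=\min_{e:\,g_e>0}\frac{c_e}{\sigma_e}.$$

Since $\theta_e\le\delta$, we have $\sigma_e\ge g_e$. Links without base flow may have arbitrarily small capacity. The margin is obtained from one power flow solution and one longest path computation in an acyclic graph.

A *contingency* is any set $S\subseteq\bar E$. It defines the initial link set $E^0=\bar E\setminus S$, on which $p$ need not be balanced. We seek margins that guarantee
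$$\ell(p)-J\le C\,g(S)\qquad\text{for every }S,\tag{2}$$
or the same bound for $\tilde J$, with $C$ independent of the network. The following example shows that the horizon cannot be shortened substantially.

**Example 1.** Take a supply node $s$, a demand node $o$, and two further nodes $a,b$. The links $sa,ao,sb,bo$ have weight $1$, and the link $so$ has weight $M/2$, where $M\ge2$. These five links have capacities so large that they never fail. Join $a$ and $b$ by $k$ links of weights $R,R^2,\dots,R^k$ and capacity $4/R$, where $R\ge2$. Let $\ell(p)=M+2$. The $k$ links carry no base flow, so $\mu$ is as large as we please.

Let $S=\{ao\}$. Then $g(S)=1$ and $\nu=k+1$. Under any control, the angle $U$ between $s$ and $o$ is at most $4$, and the load is at most $U(M+2)/2$. While some $ab$ link survives, the total flow from $a$ to $b$ lies in $[U/6,U]$. The heaviest survivor carries at least half of this flow, and each other survivor carries at most $4/R$. So at most one link fails per round.

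If $N\le k$, an $ab$ link is present in the terminal state, and feasibility forces $U\le48/R$. Hence $\tilde J_N\le24\,\ell(p)/R$ for all $N\le\nu-1$. On the other hand, $J=\ell(p)$, as is seen by shedding nothing.

### D. Path Decompositions

Every $y\in\mathbf R^{\bar E}$ is a positive combination of unit flows on paths and cycles that follow the direction of $y$ on each link. The paths lead from nodes with $(Ay)_v>0$ to nodes with $(Ay)_v<0$, and their coefficients sum to $\ell(Ay)$. Such a decomposition can be found in polynomial time [17, Section 3.5].

Call $y$ a *reference flow* if $Ay\in\operatorname{cube}(p)$ and no cycle follows the direction of $y$. The base flow is one. Direct the links so that $y\ge0$, and fix a decomposition $y=\sum_Px_P\mathbf 1_P$. For $D\subseteq\bar E$, let
$$h(D):=\sum_{P:\,P\cap D\ne\emptyset}x_P\mathbf 1_P .$$
Then $y-h(D)$ vanishes on $D$. As $D$ grows, each entry of $A(y-h(D))$ moves toward zero.

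**Lemma 2.** *We have $\ell(A(y-h(D)))\ge\ell(Ay)-y(D)$. If $y=g$, then also $\|h(D)\|^2\le\delta\,g(D)$.*

*Proof.* The coefficients of the paths that meet $D$ sum to at most $y(D)$, which gives the first claim. If $y=g$, then $0\le h(D)\le g$, and so
$$\|h(D)\|^2\le\langle h(D),g\rangle=\sum_{P\cap D\ne\emptyset}x_P\delta_P\le\delta\,g(D).\qquad∎$$

## III. A Tracing Approach for General Networks

The *tracing control* of a reference flow $y$ curtails a path as soon as one of its links is lost:
$$u^t:=Ay^t,\qquad y^t:=y-h^t,\qquad h^t:=h(\bar E\setminus E^t).$$
This control is admissible. Its only online input is the list of failed links.

### A. Bounding the Loop Flows

The physical flow differs from $y^t$ by a loop flow, and only this loop flow can overload a link. Each curtailment changes the loop flow, so Bessel's inequality does not directly bound its cumulative effect. The next lemma serves as a substitute. Let
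$$a_k:=4^{-k}\binom{2k}{k},\qquad\Lambda_n:=\sum_{k=0}^{n-1}a_k^2 .$$
Since $a_k^2\le1/(\pi k)$ for $k\ge1$, we have $\Lambda_n\le1+(1+\ln n)/\pi$ for $n\ge1$. For example, $\Lambda_n<4.3$ for $n\le10^4$.

**Lemma 3.** *Let $Q_1,\dots,Q_n$ be orthogonal projections onto mutually orthogonal subspaces of $\mathbf R^{\bar E}$. Let $z^1,\dots,z^n$ be a nondecreasing or a nonincreasing sequence of vectors with $0\le z^t\le z$. Then*
$$\sum_{t=1}^n\|Q_tz^t\|^2\le\Lambda_n^2\|z\|^2 .$$

The proof, in Appendix A, uses the square-root factorization of the triangular matrix of ones [18], [19].

**Lemma 4.** *Let $y$ be a reference flow with $0\le y\le c$. Its tracing control reaches a feasible state $(E^n,u^n)$ with $n\le\nu$, and $F:=E^0\setminus E^n$ satisfies*
$$\sum_{e\in F}\frac{(c_e-y_e)^2}{w_e}\le\Lambda_\nu^2\|y\|^2 .$$
*If $y=g$, then $\|y\|^2$ may be replaced by $\delta\,(g(S)+g(F))$.*

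*Proof.* Write $\Pi_t:=\Pi_{E^t}$. By (1), the flow in round $t$ is $y^t+r^t$, where $r^t:=-\Pi_ty^t\in\mathcal C(E^t)$. If $e\in F^t$, then $|r^t_e|>c_e-y_e\ge0$, so $r^t\notin\mathcal C(E^{t+1})$. Every round with a failure therefore lowers the dimension of the circulation space. The first round $n$ without a failure satisfies $n\le\nu$.

The circulation spaces are nested, so the operators $Q_t:=\Pi_t-\Pi_{t+1}$ project onto mutually orthogonal subspaces. Since $\Pi_{t+1}y^t$ vanishes on $F^t$, we have $r^t=-Q_ty^t$ on $F^t$. Hence
$$\sum_{e\in F}\frac{(c_e-y_e)^2}{w_e}\le\sum_{t=0}^{n-1}\|Q_ty^t\|^2 .$$
Lemma 3, applied to the nonincreasing sequence $y^t\le y$, gives the first bound.

The base flow is orthogonal to all circulations. Thus $Q_ty^t=-Q_th^t$ when $y=g$. Apply Lemma 3 to the nondecreasing sequence $h^t\le h^n$, and bound $\|h^n\|^2$ by Lemma 2. ∎

### B. Containment

**Theorem 1.** *Consider any network and any contingency $S$. If $\mu>1+\Lambda_\nu$, then*
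$$\ell(p)-J\le\frac{(\mu-1)^2}{(\mu-1)^2-\Lambda_\nu^2}\,g(S),$$
*and the tracing control of the base flow achieves this bound.*

*Proof.* Every link satisfies $c_e-g_e\ge(\mu-1)\sigma_e$, and therefore $(c_e-g_e)^2/w_e\ge(\mu-1)^2\delta g_e$. Lemma 4 gives
$$(\mu-1)^2g(F)\le\Lambda_\nu^2\,(g(S)+g(F)).$$
By Lemma 2, the load lost is at most $g(S)+g(F)$. Rearranging gives the claim. ∎

The dependence on $\nu$ can be traded for a dependence on the angles at which links fail. Let $\Theta$ be the maximum of $\sum_{e\in P}c_e/w_e$ over all routes $P$.

**Proposition 1.** *Theorem 1 remains true with $\Lambda_\nu$ replaced by $\sqrt{2\Theta/\delta}$.*

*Proof.* Use the notation of Lemma 4 with $y=g$, and let $\Delta:=h^{t+1}-h^t$. Then $r^t=\Pi_th^t$, and so $r^{t+1}=\Pi_{t+1}(r^t+\Delta)$. A link $e\in E^{t+1}$ was not overloaded in round $t$, so $r^t_e\le c_e-y^t_e\le c_e-\Delta_e$. Hence
$$\|r^{t+1}\|^2\le\sum_{e\in E^{t+1}}\frac{(r^t_e+\Delta_e)^2}{w_e}\le\|r^t\|^2-\sum_{e\in F^t}\frac{(r_e^t)^2}{w_e}+2\sum_e\frac{c_e\Delta_e}{w_e}.$$
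The last sum is at most $\Theta\,g(F^t)$. Also $\|r^0\|^2\le\delta g(S)\le\Theta g(S)$. Summing over $t$ gives $\sum_{e\in F}(c_e-g_e)^2/w_e\le2\Theta\,(g(S)+g(F))$. Conclude as in Theorem 1. ∎

## IV. The Exact Threshold

### A. Networks with Margin Below One

**Theorem 2.** *Let $0<\theta<1$ and $\sqrt\theta\le\mu<\mu'<1$. There is an integer $k$ with the following property. For every $n>k$, there is a planar network with one supply node, one demand node, load $\ell(p)=n$, a feasible base state and margin $\mu$, together with a contingency with $g(S)=k$, such that*
$$\tilde J_N\le\mu' n\qquad\text{for every }N.$$

The network is a ladder with supply node $s$, demand node $o$, and nodes $v_1,\dots,v_n$. It has three kinds of links:

- links $sv_i$ of weight $1/(1-\theta)$;
- *weak* links $v_io$ of weight $1/\theta$ and capacity $\mu/\sqrt\theta$;
- *lateral* links $v_iv_{i+1}$ of a large weight $W$, independent of $n$.

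A link $e$ that is not weak may have any capacity of at least $\max\{n,\sigma_e\}$. The base angles are $1$ at $s$, $\theta$ at each $v_i$, and $0$ at $o$. Thus $\delta=1$, each path $sv_io$ carries one unit, and the margin is $\mu$.

The contingency removes the first $k$ weak links. Appendix B shows that the first surviving weak link then takes a fraction of at least about $\sqrt\theta$ of the angle between $s$ and $o$, instead of the fraction $\theta$.

**Remark 1.** The ratio $\theta_e/\delta=\theta$ on the weak links is arbitrary, so the rating $\sigma_e$ cannot be lowered at any value of this ratio in $(0,1)$. Letting $\theta\to0$ shows that no rule $c_e\ge Kg_e$ with a fixed $K$ implies (2). Theorem 2 is a worst-case statement. A particular network with $\mu<1$ may still satisfy (2) with a small constant.

### B. Constant Control for Tree Reducible Networks

Following [2], a network is *tree reducible* if it is obtained from a tree $T$ by replacing each link $i$ with a connected subnetwork $G_i$ between the same two end nodes. The other nodes of $G_i$ have no supply or demand, and they belong to no other subnetwork. We identify $G_i$ with its link set. The ladder of Theorem 2 is tree reducible.

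**Theorem 3.** *Consider a tree reducible network with $\mu>1$, and any contingency $S$. Then*
$$\ell(p)-J\le\frac{\mu^2}{\mu^2-1}\,g(S),$$
*and this bound is achieved by an admissible control that sheds load only at $t=0$.*

*Proof.* Let $\kappa:=\mu^2/(\mu^2-1)$. A vector $u\in\operatorname{cube}(p)$ with zero sum determines a unique flow $z(u)$ on $T$. Direct $T$ so that $\bar z:=z(p)\ge0$, and decompose $\bar z$ into paths. For each link $i$ of $T$ in turn, reduce the paths through $i$ until their total is at most $\max\{0,\bar z_i-\kappa g(S\cap G_i)\}$. This yields $u\in\operatorname{cube}(p)$ with $\ell(p)-\ell(u)\le\kappa g(S)$. Write $z_i:=z_i(u)\ge0$. It remains to show that $u\in\mathcal B_{E^t}$ for all $t$ under the constant control $u$.

Every circulation is a sum of circulations within the subnetworks, because its transfers across them form a circulation on $T$. Suppose that the ends of $G_i$ are connected in $G_i\cap E^t$ whenever $z_i>0$. Then $u\in\mathcal B_{E^t}$, and by (1) the flow in each $G_i$ is its own DC flow of value $z_i$. We may therefore treat each subnetwork separately.

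Fix $i$ with $z_i>0$, and let $\delta_i\in(0,\delta]$ be the base angle drop across $G_i$. Let $\Gamma_t$ be the effective conductance of $G_i\cap E^t$. It is the minimum of $\sum_{e\in G_i\cap E^t}w_e(\nabla_e\phi)^2$ over angles with unit drop between the ends. The intact conductance is $\bar z_i/\delta_i$. Put
$$X:=g(S\cap G_i),\qquad X_t:=g\big(G_i\cap(E^0\setminus E^t)\big).$$

Decompose the base flow in $G_i$ into paths between the ends. Those that survive at time $t$ form a flow $y$ of value $z'\ge\bar z_i-X-X_t$, with $\|y\|^2\le\langle y,g\rangle=\delta_iz'$. For angles with unit drop, $z'=\sum_ey_e\nabla_e\phi$. The Cauchy–Schwarz inequality gives $z'^2\le\|y\|^2\Gamma_t$, and hence
$$\delta_i\Gamma_t\ge\bar z_i-X-X_t.\tag{3}$$

We prove $X+X_t\le\kappa X$ by induction. It is clear for $t=0$. Suppose that it holds up to time $t$. For every $\tau\le t$, (3) gives $\delta_i\Gamma_\tau\ge z_i>0$. So the ends are connected at time $\tau$, and the angle between them is at most $\delta_i$.

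Normalize the angles of round $\tau$ to unit drop, and use them as a trial vector for $\Gamma_{\tau+1}$. This gives
$$\Gamma_{\tau+1}\le\Gamma_\tau-\sum_{e\in F^\tau\cap G_i}\frac{c_e^2}{w_e\delta_i^2}\le\Gamma_\tau-\frac{\mu^2}{\delta_i}\,g(F^\tau\cap G_i).$$
Summing over $\tau\le t$ yields $\delta_i\Gamma_{t+1}\le\bar z_i-\mu^2X_{t+1}$. Comparison with (3) gives $\mu^2X_{t+1}\le X+X_{t+1}$, which is the induction claim at $t+1$. Thus the ends are never disconnected. ∎

### C. Restorative Control for General Networks

For $E\subseteq\bar E$, define the nonempty polyhedron
$$Y(E):=\{y:\ y\text{ is supported on }E,\ Ay\in\operatorname{cube}(p)\}.$$
The *least-squares control* is $u^t:=Ay^t$, where $y^t$ is the point of $Y(E^t)$ closest to $g$. It is restorative. It requires one convex quadratic program per round, and it does not use the capacities.

**Theorem 4.** *Consider any network with $\mu>1$, and any contingency $S$. Then*
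$$\ell(p)-\tilde J\le\frac{\mu^2}{\mu^2-1}\,g(S),$$
*and the least-squares control reaches a feasible state within this loss.*

*Proof.* The set $Y(E^t)$ is invariant under translation by $\mathcal C(E^t)$, so $y^t-g$ is orthogonal to $\mathcal C(E^t)$. The same holds for $g$. By (1), $y^t$ is therefore the physical flow $f(E^t,u^t)$.

Since $y^{t+1}\in Y(E^t)$, the projection inequality for convex sets gives
$$\|y^{t+1}-g\|^2\ge\|y^t-g\|^2+\|y^{t+1}-y^t\|^2 .$$
On $F^t$ we have $y^{t+1}_e=0$ and $|y^t_e|>c_e$. So the last term is at least $\mu^2\delta\,g(F^t)$.

Let $n$ be the first round without a failure, let $F:=E^0\setminus E^n$, and let $D:=S\cup F$. The flow $g-h(D)$ belongs to $Y(E^n)$. By Lemma 2,
$$\mu^2\delta\,g(F)\le\|y^n-g\|^2\le\|h(D)\|^2\le\delta\,g(D).$$
Hence $g(D)\le\mu^2g(S)/(\mu^2-1)$.

It remains to show that the load lost is at most $g(D)$. Decompose $d:=g-y^n$ into paths and cycles as in Section II-D. Since $Ad=p-u^n$, the paths lead from curtailed supply nodes to curtailed demand nodes. Their coefficients sum to $\ell(p)-\ell(u^n)$.

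Suppose that one of these paths avoids $D$, and let $z$ be its unit flow. Then $y^n+\varepsilon z\in Y(E^n)$ for small $\varepsilon>0$, and $\langle d,z\rangle>0$. This contradicts the optimality of $y^n$. So every path meets $D$, and the coefficients sum to at most $\sum_{e\in D}|d_e|=g(D)$. ∎

Theorems 2, 3 and 4 together give the following.

**Corollary 1.** *The infimum of the margins that guarantee (2) with a network-independent constant is exactly one for tree reducible networks. It is also exactly one for general networks when $J$ is replaced by $\tilde J$.*

## V. Networks with One Supply or One Demand Node

We return to irreversible shedding on an arbitrary graph. Suppose that $o$ is the only demand node. The case of one supply node follows by reversing all signs. We let each supply node shed only as much as is needed to keep its angle within $2\delta$ of the angle at $o$.

To define this control, put
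$$\Phi:=\{\phi:\ \phi_o=0,\ 0\le\phi_v\le2\delta\ \text{ for all }v\},\qquad H_t(\phi,q):=\sum_{e\in E^t}w_e(\nabla_e\phi)^2-2q^{\mathrm T}\phi .$$
The *angle-limiting control* picks a minimizer $\phi^t$ of $H_t(\cdot,u^{t-1})$ over $\Phi$. It then applies $u^t:=L(E^t)\phi^t$, where $L(E^t)$ is the weighted Laplacian of $(V,E^t)$.

**Theorem 5.** *Consider a network with one supply node or one demand node and with $\mu>\sqrt{24}$. For every contingency $S$,*
$$\ell(p)-J\le\frac{5\mu^2}{\mu^2-24}\,g(S).$$
*The angle-limiting control is admissible and reaches a feasible state within this loss.*

The difficulty is that a node which touches the angle limit only briefly loses its supply permanently. Appendix C bounds the total supply of all nodes that ever touch the limit, with no factor that grows with the number of rounds.

**Remark 2.** The loss estimates in Theorems 1, 3, 4 and 5 use only that a link is overloaded in the round in which it fails. They remain valid for the stated controls if an arbitrary subset of the overloaded links fails in each round. Thus they do not depend on the order in which relays act.

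## VI. Approximation Algorithm

We now consider the optimal control problem of [2] for an arbitrary initial state $(E^0,p)$, with no base flow and no margin. Take $\bar E=E^0$, and let $\alpha:=\min_ec_e/w_e$ be the smallest angle limit of a link. For a feasible state $(E,u)$ with $u\neq0$, define
$$\bar\delta(E,u):=\|f(E,u)\|^2/\ell(u).$$
Since $\|f(E,u)\|^2=u^{\mathrm T}\phi$, this is the mean angle drop from supply to demand, weighted by load.

**Theorem 6.** *For rational data, one can compute in polynomial time an admissible control that is feasible at horizon $\nu+1$ and whose terminal load is at least*
$$\frac{\ell(u)}{\max\big\{4,\ 12\Lambda_\nu\sqrt{\bar\delta(E,u)/\alpha}\big\}}$$
*for every feasible state $(E,u)$ with $E\subseteq E^0$ and $0\ne u\in\operatorname{cube}(p)$.*

The comparison covers the terminal states of all controls. It also covers all feasible states that could be reached by opening links at will.

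*Proof.* For $0<\lambda\le1/2$, consider
$$\max\ \ \ell(Ay)-\frac{4\lambda\Lambda_\nu^2}{\alpha}\|y\|^2\qquad\text{s.t.}\quad Ay\in\operatorname{cube}(p),\quad |y_e|\le\lambda c_e\ \text{ for all }e.\tag{4}$$
The load is linear on $\operatorname{cube}(p)$, so this is a convex quadratic program, which can be solved exactly in polynomial time [20]. Canceling a cycle that follows the direction of $y$ does not lower the objective. We may therefore take the optimizer to be a reference flow, directed so that $y\ge0$.

Every link satisfies $(c_e-y_e)^2/w_e\ge\alpha c_e/4\ge\alpha y_e/(4\lambda)$. By Lemma 4, the tracing control of $y$ has $y(F)\le4\lambda\Lambda_\nu^2\|y\|^2/\alpha$. By Lemma 2, its terminal load is at least the value of (4).

Solve (4) for $\lambda=1/2,1/4,\dots$, stopping at the first $\lambda$ with $8\lambda^2\Lambda_\nu^2\sum_ec_e/w_e\le\alpha$. Keep the best solution. The number of programs is polynomial in the input length.

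Now fix $(E,u)$, and write $\bar\delta:=\bar\delta(E,u)$. A path decomposition of $f(E,u)$ shows that $\bar\delta\le\sum_ec_e/w_e$. So there is a largest tested $\lambda$ with $8\lambda^2\Lambda_\nu^2\bar\delta\le\alpha$. For this $\lambda$, the vector $\lambda f(E,u)$ is feasible in (4), and its value is at least $\lambda\ell(u)/2$. Finally, either $\lambda=1/2$ or $32\lambda^2\Lambda_\nu^2\bar\delta>\alpha$. Since $2\sqrt{32}<12$, the bound follows. ∎

**Remark 3.** For this comparison, the square root cannot be improved. In Theorem 2, take $\theta<1/4$, $\mu=\sqrt\theta$ and $\mu'=2\sqrt\theta$. Choose the capacities of the links that are not weak so large that $\alpha=\theta$. Opening the lateral links gives a feasible state with load $n-k$ and $\bar\delta=1$. No load shedding control retains more than $2n\sqrt\theta$.

## VII. Conclusions and Future Work

The rating $\sqrt{w_eg_e\delta}$ gives a test, applied link by link, which certifies that load shedding can keep the loss proportional to the initial damage under all contingencies at once. Its worst-case threshold is exactly one for tree reducible networks and for restorative control. For irreversible shedding, it is correct up to a constant with one supply or one demand node, and up to a logarithm in general.

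The main open question is whether irreversible shedding has a bounded threshold over all networks. It would also be useful to extend the estimates to nonlinear power flow and to failure rules with thermal memory.

## References

[1] D. Bienstock, "Optimal adaptive control of cascading power grid failures," arXiv:1012.4025, 2010.

[2] Q. Ba and K. Savla, "Computing optimal control of cascading failure in DC networks," arXiv:1712.06064, 2017.

[3] A. Bernstein, D. Bienstock, D. Hay, M. Uzunoglu, and G. Zussman, "Power grid vulnerability to geographically correlated failures: Analysis and control implications," arXiv:1206.1099, 2012.

[4] D. Bienstock and G. Grebla, "Robust control of cascading power grid failures using stochastic approximation," arXiv:1504.00856, 2015.

[5] D. Bienstock and A. Verma, "The N−k problem in power grids: New models, formulations, and numerical experiments," *SIAM J. Optim.*, vol. 20, 2010.

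[6] S. Soltan, D. Mazauric, and G. Zussman, "Cascading failures in power grids: Analysis and algorithms," arXiv:1402.1780, 2014.

[7] C. Liang, L. Guo, A. Zocca, S. H. Low, and A. Wierman, "Adaptive network response to line failures in power systems," arXiv:2005.11319, 2020.

[8] K. Savla, G. Como, and M. A. Dahleh, "Robust network routing under cascading failures," *IEEE Trans. Netw. Sci. Eng.*, vol. 1, 2014.

[9] A. E. Motter and Y.-C. Lai, "Cascade-based attacks on complex networks," *Phys. Rev. E*, vol. 66, 2002.

[10] T. Nesti, F. Sloothaak, and B. Zwart, "Emergence of scale-free blackout sizes in power grids," arXiv:2007.06967, 2020.

[11] Y. Zhang and O. Yağan, "Optimizing the robustness of electrical power systems against cascading failures," arXiv:1602.07763, 2016.

[12] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," arXiv:1010.2921, 2010.

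[13] A. A. Griffith, "The phenomena of rupture and flow in solids," *Phil. Trans. R. Soc. A*, vol. 221, 1921.

[14] R. Thomson, C. Hsieh, and V. Rana, "Lattice trapping of fracture cracks," *J. Appl. Phys.*, vol. 42, 1971.

[15] P. M. Duxbury, P. D. Beale, and P. L. Leath, "Size effects of electrical breakdown in quenched random media," *Phys. Rev. Lett.*, vol. 57, 1986.

[16] J. Bialek, "Tracing the flow of electricity," *IEE Proc. Gener. Transm. Distrib.*, vol. 143, 1996.

[17] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*. Prentice Hall, 1993.

[18] G. Bennett, "Schur multipliers," *Duke Math. J.*, vol. 44, 1977.

[19] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation using completely bounded norms," arXiv:2202.11205, 2022.

[20] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, 1980.

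## Appendix: Proofs

### A. Proof of Lemma 3

Reversing the labels if necessary, assume that the sequence is nondecreasing. Put $z^0:=0$ and $\Delta^s:=z^s-z^{s-1}\ge0$. Since $\sum_ka_kx^k=(1-x)^{-1/2}$, we have $\sum_{k=s}^ta_{t-k}a_{k-s}=1$ for $s\le t$. Therefore
$$z^t=\sum_{k=1}^ta_{t-k}b^k,\qquad\text{where}\quad b^k:=\sum_{s=1}^ka_{k-s}\Delta^s .$$
By the Cauchy–Schwarz inequality, $\|Q_tz^t\|^2\le\Lambda_n\sum_{k=1}^n\|Q_tb^k\|^2$. Summing over $t$ and using Bessel's inequality gives
$$\sum_t\|Q_tz^t\|^2\le\Lambda_n\sum_k\|b^k\|^2 .$$
For each link $e$, a second application of the Cauchy–Schwarz inequality, with weights $\Delta^s_e$, gives
$$\sum_{k=1}^n(b^k_e)^2\le z_e\sum_{k=1}^n\sum_{s=1}^ka_{k-s}^2\Delta_e^s\le\Lambda_nz_e^2 .$$
Divide by $w_e$ and sum over $e$. ∎

### B. Proof of Theorem 2

No link carries more than the total load $n$, so only weak links can fail. Consider any feasible terminal state with positive load. Let $U>0$ be the angle between $s$ and $o$. Rescale the angles so that they equal $1$ at $s$ and $0$ at $o$, and let $\phi_i\in[0,1]$ be the rescaled angle at $v_i$. Let $j>k$ be the index of the first surviving weak link.

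Put $a:=1/(1-\theta)$ and $b:=a+1/\theta=a/\theta$. Let $I_i:=W(\phi_i-\phi_{i+1})$ for $1\le i<n$, and $I_0=I_n=0$. Flow conservation at $v_i$ gives
$$I_{i-1}-I_i\le a(\phi_i-1)+\phi_i/\theta=b(\phi_i-\theta).\tag{5}$$
At an index that minimizes $\phi_i$, the left side is nonnegative. Hence $\phi_i\ge\theta$ for all $i$.

For $x>0$, let $\gamma(x)$ be the positive solution of
$$\gamma=\frac{W(x+\gamma)}{W+x+\gamma},\qquad\text{that is,}\qquad\gamma^2+x\gamma=Wx .$$

*The part to the right of $v_j$.* We claim that $I_i\le\gamma(b)(\phi_i-\theta)$ for $1\le i\le n$. This is clear for $i=n$. If it holds for $i+1$, then (5) gives
$$I_i\le(b+\gamma(b))(\phi_{i+1}-\theta)=(b+\gamma(b))(\phi_i-\theta-I_i/W),$$
which rearranges to the claim for $i$. Using (5) at $j$, we obtain
$$I_{j-1}\le(b+\gamma(b))(\phi_j-\theta).\tag{6}$$

*The part to the left of $v_j$.* The nodes $v_1,\dots,v_{j-1}$ have no weak links, so their links form a two-terminal network between $s$ and $v_j$. Its conductance is $\Gamma_{j-1}$, where
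$$\Gamma_0=0,\qquad\Gamma_i=\frac{W(a+\Gamma_{i-1})}{W+a+\Gamma_{i-1}} .$$
This sequence increases to $\gamma(a)$. Hence $I_{j-1}=\Gamma_{j-1}(1-\phi_j)\ge\Gamma_k(1-\phi_j)$.

Combining this with (6) gives
$$\phi_j\ge\frac{\theta+\rho}{1+\rho},\qquad\rho:=\frac{\Gamma_k}{b+\gamma(b)} .$$
As $k\to\infty$ and then $W\to\infty$, $\rho$ tends to $\sqrt{a/b}=\sqrt\theta$, and the lower bound on $\phi_j$ tends to $\sqrt\theta$. We may thus fix $W$ and $k$, depending only on $\theta,\mu,\mu'$, so that $\phi_j\ge(\mu/\mu')\sqrt\theta$.

The $j$th weak link carries $U\phi_j/\theta$, and feasibility requires this to be at most $\mu/\sqrt\theta$. Hence $U\le\mu'$. The effective conductance between $s$ and $o$ is at most its intact value $n$. The load is therefore at most $\mu'n$. ∎

### C. Proof of Theorem 5

Let $\phi^{-1}$ be the base angles, normalized to vanish at $o$ and on all components that do not contain $o$. By the maximum principle, they are nonnegative and attain their maximum at a supply node. Every supply node has a route to $o$, so $0\le\phi^{-1}_v\le\delta$ for all $v$. Put $E^{-1}:=\bar E$. Then $u^{-1}=p=L(E^{-1})\phi^{-1}$.

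*Admissibility.* Fix $v\ne o$, and assume inductively that $u^{t-1}_v\ge0$. The partial derivative of $H_t(\cdot,u^{t-1})$ in the coordinate $v$, at $\phi^t$, is $2(u^t_v-u_v^{t-1})$. There are three cases.

- If $0<\phi^t_v<2\delta$, then $u^t_v=u_v^{t-1}$.
- If $\phi^t_v=2\delta$, optimality gives $u^t_v\le u_v^{t-1}$. Also $u^t_v\ge0$, because $\phi^t$ is maximal at $v$.
- If $\phi^t_v=0$, optimality gives $u^t_v\ge u_v^{t-1}\ge0$. Also $u^t_v\le0$, because $\phi^t$ is minimal at $v$. So both values are zero.

The entry at $o$ is minus the sum of the others. Hence the control is admissible, and a supply node sheds only when its angle is $2\delta$.

Let $n$ be the first round without a failure. Put $F:=E^0\setminus E^n$ and $X:=g(S)+g(F)$.

*A lower bound on $H_n$.* Decompose $g=\sum_Px_P\mathbf 1_P$. All these paths end at $o$. For $\phi\in\Phi$, let $\phi_P$ be the value of $\phi$ at the first node of $P$. If $g_e>0$, then $w_e=\sum_{P\ni e}x_P/\theta_e$. The Cauchy–Schwarz inequality along each surviving path therefore gives
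$$\sum_{e\in E^n}w_e(\nabla_e\phi)^2\ge\sum_{P\subseteq E^n}x_P\frac{\phi_P^2}{\delta_P}.$$
Moreover, $p^{\mathrm T}\phi=\sum_Px_P\phi_P$ and $\|g\|^2=\sum_Px_P\delta_P$. The coefficients of the paths not contained in $E^n$ sum to at most $X$. Hence
$$H_n(\phi,p)+\|g\|^2\ge\sum_{P\subseteq E^n}x_P\frac{(\phi_P-\delta_P)^2}{\delta_P}-4\delta X.\tag{7}$$

*The load lost.* Let $M^t:=\phi^{-1}\vee\phi^0\vee\dots\vee\phi^t\in\Phi$. For any vectors $\phi,\psi$ and any link $e$,
$$(\nabla_e(\phi\vee\psi))^2+(\nabla_e(\phi\wedge\psi))^2\le(\nabla_e\phi)^2+(\nabla_e\psi)^2 .$$
This is the classical submodularity of the Dirichlet energy. Since the other term of $H_t$ is linear, it gives
$$H_t(M^t,u^{t-1})+H_t(\phi^t\wedge M^{t-1},u^{t-1})\le H_t(M^{t-1},u^{t-1})+H_t(\phi^t,u^{t-1}).$$
The vector $\phi^t\wedge M^{t-1}$ lies in $\Phi$, over which $\phi^t$ is a minimizer. Hence
$$H_t(M^t,u^{t-1})\le H_t(M^{t-1},u^{t-1}).$$
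At each node $v\ne o$ with $u_v^{t-1}\ne p_v$, we have $M_v^{t-1}=M^t_v=2\delta$. The last inequality therefore also holds with $p$ in place of $u^{t-1}$. Since $H_t\le H_{t-1}$, induction gives
$$H_n(M^n,p)\le H_{-1}(\phi^{-1},p)=-\|g\|^2 .$$

Apply (7) to $M^n$. A surviving path that starts at a node where $M^n=2\delta$ contributes at least $\delta x_P$ to the sum. So the coefficients of these paths sum to at most $4X$. Adding the paths that do not survive, the nodes that ever shed have total initial supply at most $5X$. Thus
$$\ell(p)-\ell(u^n)\le5X.\tag{8}$$

*The failed links.* Let $\eta_t:=(u^t)^{\mathrm T}\phi^t=\sum_{e\in E^t}w_e(\nabla_e\phi^t)^2$, so that $\eta_{-1}=\|g\|^2$. Supply is shed only at angle $2\delta$. Hence
$$H_t(\phi^t,u^{t-1})=-\eta_t-4\delta\big(\ell(u^{t-1})-\ell(u^t)\big).$$
By optimality, this is at most
$$H_t(\phi^{t-1},u^{t-1})=-\eta_{t-1}-\sum_{e\in E^{t-1}\setminus E^t}w_e(\nabla_e\phi^{t-1})^2 .$$
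Summing over $t=0,\dots,n$ gives
$$\sum_{e\in F}\frac{c_e^2}{w_e}\le\eta_n-\|g\|^2+4\delta\big(\ell(p)-\ell(u^n)\big).$$
Since $p^{\mathrm T}\phi^n\ge\eta_n$, we have $H_n(\phi^n,p)\le-\eta_n$. Then (7) gives $\eta_n-\|g\|^2\le4\delta X$. Together with (8), this yields $\mu^2\delta\,g(F)\le24\,\delta X$. Hence $X\le\mu^2g(S)/(\mu^2-24)$. The theorem follows from (8) and Lemma 1. ∎
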